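# WHEN DOES COVERAGE HELP? SHARP GENERATION ERROR BOUNDS FOR DIFFUSION MODELS ASSEMBLED FROM PRUNED WORKERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that each of $N$ workers prunes some of the $d$ input and output coordinates of a score model and learns the score of what remains. The server averages each score coordinate over the workers that kept it. We determine the worst-case KL error of the resulting sampler. Let $w^2$ be the average pruned fraction, and let $\Gamma^*$ be the smallest number of workers holding a coordinate. For arbitrary normalized data stopped at time $\delta$, pruning costs at most $\frac12w^2d\log\frac1{1-e^{-2\delta}}$, regardless of $\Gamma^*$. For masks of equal size, no procedure improves the leading constant. For strongly log-concave data with condition number $\kappa$, the workers' errors partly cancel, and the cost falls to
$$\mathcal O\Big(w^2d\,\log\big(1+(\kappa-1)(1-\Gamma^*/N)\big)\Big).$$
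This holds for arbitrary masks, needs no sparsity or decay of correlations, and is tight for this sampler. With balanced coverage and bounded $\kappa$, the cost is $\mathcal O(w^4d)$, an order that no procedure can improve in general.

## 1 INTRODUCTION

The paper *$d$-Linear Generation Error Bound for Distributed Diffusion Models* (Anonymous; hereafter DLB) studies workers that train pruned score models. A server combines them by coordinate-aware aggregation. The resulting bound is linear in $d$, has a pruning term of order $w^4$, and involves the minimum coverage $\Gamma^*$. It also contains the loss of the untrained model, so it does not tell us how much generation error is caused by pruning itself.

We isolate this error for structured pruning that removes data coordinates. A worker that drops an input neuron and the matching output neuron sees only part of each sample. However well it trains, it learns the score of a marginal distribution. **What does coordinate-aware aggregation of these marginal scores generate, and does it help that many workers cover each coordinate?**

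Each worker's error is a bias, so independence of training noise gives no reason for averaging to reduce it. We show that the answer depends on the data. Our contributions are as follows:

- **For arbitrary data, the error has order $w^2d$, and coverage does not improve the worst case.** Under balanced coverage, the error is at most the gap in Shearer's entropy inequality. For arbitrary masks we obtain a $d$-linear bound whose leading constant is optimal when the masks have equal size.
- **For well-conditioned data, coverage improves $w^2$ to $w^4$.** We find the transition between the two regimes up to a universal constant. The main tool is an almost-orthogonality inequality for conditionally centered functions of dependent variables. The $w^4$ rate also holds without log-concavity, under Lipschitz and conditional Poincaré assumptions.
- **Both rates are optimal among all procedures that use the workers' marginals.** The upper bounds extend to learned scores and to the discrete sampler of DLB.

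## 2 RELATED WORK

Chen et al. (2022) and Benton et al. (2024) bound generation error in terms of an assumed $L^2$ score error. Giapitzakis et al. (2026) reduce the accumulation of that error under a Poincaré inequality. These results take as input the quantity that we estimate.

In federated optimization, Zhou et al. (2023) introduced the coverage index. Their error floor is proportional to $w^2N/\Gamma^*$ times the average squared norm of the iterates. Deng et al. (2025) obtain a residual linear in the number of masked parameters, and Shulgin & Richtárik (2023) compute the bias of subnetwork training on quadratics. These are guarantees on training objectives.

Averaging denoisers over overlapping tiles is the method of MultiDiffusion (Bar-Tal et al., 2023). The closest theory concerns local scores. Gottwald et al. (2025) control localization error for strongly log-concave Markov random fields. Liu et al. (2026) identify the marginal score as the best local approximation and control its error by conditional mutual information. These arguments show when each local score is accurate. For densely dependent data, individual local scores can have squared error of order $w^2d$, so the $w^4d$ rate requires cancellation between them. To our knowledge, neither this cancellation nor the matching lower bounds were previously established.

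Our first theorem adapts heat-flow proofs of entropy subadditivity (Carlen et al., 2004; Lehec, 2013). Our main lemma is related in purpose to the variance-drop lemma for independent variables (Madiman & Barron, 2007). Its proof uses duality and Bochner's formula, a method combined with conditional Poincaré inequalities by Klartag (2009) and Barthe & Cordero-Erausquin (2013).

## 3 PRELIMINARIES

### 3.1 DIFFUSION MODELS

Let $q_t$ be the law of the forward process $\mathrm dX_t=-X_t\,\mathrm dt+\sqrt2\,\mathrm dB_t$ on $\mathbb R^d$. Fix $0<\delta<T$. Under the time change $u=e^{2t}-1$, the process $e^tX_t$ becomes
$$Z_u=X_0+W_u,$$
where $W$ is a Brownian motion. Write $\nu_u$ for its density and $s_u=\nabla\log\nu_u$ for its score. Set $u_\delta=e^{2\delta}-1$ and $U=e^{2T}-1$.

In these coordinates, the reverse sampler with score estimate $b$ is
$$\mathrm dY_r=b_{U-r}(Y_r)\,\mathrm dr+\mathrm dB_r,\qquad Y_0\sim\mathcal N(0,(1+U)I_d).\tag{1}$$
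Its output law $p$ is the law of $e^{-\delta}Y_{U-u_\delta}$. On a grid $U=u_0>\dots>u_K=u_\delta$, the exponential integrator used in DLB becomes
$$Y_{k+1}=Y_k+\alpha_kh_k\,b_{u_k}(Y_k)+\sqrt{h_k}\,\xi_k,\qquad \xi_k\sim\mathcal N(0,I_d).\tag{2}$$
Here $h_k=u_k-u_{k+1}$ and $\alpha_k=1+\tanh(\gamma_k/2)$, where $\gamma_k=\frac12\log\frac{1+u_k}{1+u_{k+1}}$ is the step in the original time. We denote the law of $e^{-\delta}Y_K$ by $p_{t_K}$.

### 3.2 COORDINATE-AWARE AGGREGATION WITH ARBITRARY PRUNING

The workers share a data distribution $q_0$. Worker $n$ keeps a fixed set $A_n\subseteq[d]$ and prunes its complement $B_n$. Define
$$N^{(i)}=\{n:i\in A_n\},\qquad \Gamma_i=|N^{(i)}|,\qquad \Gamma^*=\min_i\Gamma_i\ge1,$$
$$w^2=\frac1{Nd}\sum_n|B_n|,\qquad \omega=1-\frac{\Gamma^*}N.$$
Always $w^2\le\omega$. Equality holds when all $\Gamma_i$ agree, which we call *balanced coverage*. For centered isotropic data, $w^2$ is the average fraction of $\mathbb E|X_0|^2$ removed by a mask. It is thus the data-space counterpart of the pruning factor in DLB.

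Our lower bounds use *rolling masks*. The coordinates form $d/N$ groups of size $N$, and worker $n$ prunes the $n$-th coordinate of every group. Then $\Gamma^*=N-1$ and $w^2=\omega=1/N$.

The minimizer of worker $n$'s denoising score matching loss is the score $s^n_u$ of the marginal $Z_{u,A_n}$. The server forms
$$\bar s_{u,i}(x)=\frac1{\Gamma_i}\sum_{n\in N^{(i)}}s^n_{u,i}(x_{A_n}).\tag{3}$$
This is DLB's aggregation rule applied to model outputs, whereas DLB applies it to weights. We define the *pruning error* by
$$\mathcal E=\frac12\int_{u_\delta}^UR(u)\,\mathrm du,\qquad R(u)=\mathbb E|s_u(Z_u)-\bar s_u(Z_u)|^2.$$

## 4 GENERATION ERROR WITH ARBITRARY PRUNING

**Assumption 1 (Data Distribution).** *For every $i$, $\mathbb EX_{0,i}^2\le1$.*

**Assumption 2 (Conditioning).** *The data have density $e^{-V_0}$, with $\mu I\preceq\nabla^2V_0\preceq LI$ for some $0<\mu\le L\le\infty$.*

Assumption 1 is in force throughout. Assumption 2 is used only where stated.

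Girsanov's theorem bounds the output KL divergence by the initial divergence plus half the integrated squared drift difference, taken under the true process (Chen et al., 2022; Benton et al., 2024). By convexity, the initial divergence is at most $\frac d2\log(1+1/U)$. The drift $\bar s$ is smooth and has linear growth. Hence (1) with $b=\bar s$ satisfies
$$\mathrm{KL}(q_\delta\,\|\,p)\le\mathcal E+\frac d{2U}.\tag{4}$$

**Theorem 1.** *For arbitrary masks,*
$$\mathcal E\le w^2d\,\ell_\delta,\qquad \ell_\delta=\frac12\log\frac1{1-e^{-2\delta}}.$$
*Under balanced coverage, with $\mathsf h$ denoting differential entropy,*
$$\mathcal E\le\frac1{\Gamma^*}\sum_n\mathsf h(X_{\delta,A_n})-\mathsf h(X_\delta)\le\frac{w^2}{1-w^2}\,I(X_0;X_\delta).$$

The middle expression is the gap in Shearer's inequality. The last bound is independent of $d$ for discrete data of bounded entropy. Our main result shows when aggregation does much better.

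**Theorem 2.** *Under Assumption 2, let $\kappa_\delta=\frac{1/\mu+u_\delta}{1/L+u_\delta}\le L/\mu$. For arbitrary masks and every $T$,*
$$\mathcal E\le88\,w^2d\,\log\big(1+\omega(\kappa_\delta-1)\big).$$

With balanced coverage, this is at most $88(\kappa_\delta-1)w^4d$. When $L<\infty$, the bound is uniform in the stopping time. The $w^4$ rate persists without convexity.

**Corollary 1.** *Suppose that $q_0$ has all moments and $\omega\le1/2$. For $t\in[\delta,T]$, suppose that the scores of $q_t$ and of its marginals on the sets $A_n$ are $L$-Lipschitz. Suppose also that every conditional law of $X_{t,B_n}$ given $X_{t,A_n}$ has Poincaré constant at most $\kappa/L$, where $\kappa\ge1$. Then*
$$\mathcal E\le20\kappa^3(1+2T+6LT)\,\omega w^2d.$$

We next include training and discretization. For learned local scores $\hat s^n$, define
$$\epsilon_{\rm tr}^2=\frac12\sum_kh_k\sum_i\frac1{\Gamma_i}\sum_{n\in N^{(i)}}\mathbb E\big[(\hat s^n_{u_k,i}-s^n_{u_k,i})^2(Z_{u_k,A_n})\big].$$

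**Corollary 2.** *Suppose that $u_k\le(1+\eta)u_{k+1}$ for all $k$, with $\eta\le1$. Run (2) with the aggregate (3) of the learned scores. Then*
$$\mathrm{KL}(q_\delta\,\|\,p_{t_K})\le\Big(\sqrt{\mathcal E}+\tfrac54\epsilon_{\rm tr}+\sqrt{\eta d\,(1+\log(U/u_\delta))}\Big)^2+\frac d{2U}.$$

For the lower bounds, a *procedure* is any method whose output law depends on $q_0$ only through its marginals on $A_1,\dots,A_N$. It may know these marginals exactly and use unlimited computation and communication.

**Theorem 3.** *There is a universal constant $c>0$ for which the following hold.*

*(a) Let every mask keep $k$ coordinates, where $2\le k<d$. For every procedure and every $\delta$, some centered $q_0$ with covariance $I_d$ gives*
$$\mathrm{KL}(q_\delta\,\|\,p)\ge w^2d\,\ell_\delta-C_d,$$
*where $C_d$ depends only on $d$.*

*(b) Take rolling masks with $N\ge3$, and let $\delta$ be sufficiently small in terms of $N$. For every procedure, some centered $q_0$ with covariance $I_d$, satisfying Assumption 2 with $L/\mu\le3$, gives*
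$$\mathrm{KL}(q_\delta\,\|\,p)\ge c\,w^4d.$$

*(c) Take rolling masks with $N\ge2$, and let $\kappa\ge2$, $T\ge1$ and $u_\delta\le1/\kappa$. For some Gaussian $q_0$ with $L/\mu=\kappa$, the sampler (1) with $b=\bar s$ gives*
$$\mathrm{KL}(q_\delta\,\|\,p)\ge c\,w^2d\,\log\big(1+\omega(\kappa-1)\big).$$

**Remark 1 (The value of coverage).** Part (a) applies even when there is a worker for every $k$-subset, so coverage cannot improve the leading worst-case error as $\delta\to0$. For rolling masks, large $T$ and small $\delta$, Theorem 2 and part (c) identify the sampler's worst-case error at condition number $\kappa\ge2$ as
$$\Theta\big(w^2d\log(1+\kappa/\Gamma^*)\big).$$
Once $\Gamma^*$ exceeds $\kappa$, the error per pruned coordinate therefore decays as $1/\Gamma^*$. All three lower bounds concern the output distribution itself.

## 5 THEORETICAL GUARANTEE

This section proves the two main upper bounds. The appendices prove the remaining statements. We omit the index $u$ when it is fixed.

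### 5.1 PROOF OF THEOREM 1

Tweedie's formula gives $s_i=-\mathbb E[W_{u,i}\mid Z_u]/u$, and likewise for each marginal. Therefore
$$s_i^n=\mathbb E[s_i\mid Z_{u,A_n}]\qquad(i\in A_n).\tag{5}$$
Put $J_i=\mathbb Es_i^2$ and $J_i^n=\mathbb E(s_i^n)^2$. By Jensen's inequality and (5),
$$R(u)\le\sum_i\frac1{\Gamma_i}\sum_{n\in N^{(i)}}(J_i-J_i^n).\tag{6}$$
De Bruijn's identity states that $\frac{\mathrm d}{\mathrm du}\mathsf h(Z_u)=\frac12\sum_iJ_i$, and similarly for each marginal.

**Balanced coverage.** The right side of (6) equals $-2S'(u)$, where
$$S(u)=\frac1{\Gamma^*}\sum_n\mathsf h(Z_{u,A_n})-\mathsf h(Z_u).$$
Shearer's inequality gives $S(U)\ge0$, so $\mathcal E\le S(u_\delta)$. The gap is invariant under rescaling. The entropies of the added noise cancel in it, so
$$S(u)=\frac1{\Gamma^*}\sum_nI(X_0;Z_{u,A_n})-I(X_0;Z_u)\le\Big(\frac N{\Gamma^*}-1\Big)I(X_0;Z_u).$$

**Arbitrary coverage.** The Cramér–Rao inequality gives $J_i^n\ge1/(1+u)$ for $i\in A_n$. Define $J_i^n=1/(1+u)$ for $i\in B_n$. Including these workers in the average in (6) can only increase it. Integrating, we obtain
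$$\mathcal E\le\frac1N\sum_n\Big[\mathsf h(Z_{u,B_n}\mid Z_{u,A_n})-\frac{|B_n|}2\log\big(2\pi e(1+u)\big)\Big]_{u=u_\delta}^{u=U}.$$
At $U$, the bracket is nonpositive by the maximum-entropy property of the Gaussian. At $u_\delta$, conditioning further on $X_0$ shows that it is at least $-|B_n|\ell_\delta$. This proves the theorem. ∎

### 5.2 PROOF OF THEOREM 2

Inequality (6) discards all cancellation between workers. By (5), worker $n$'s error has mean zero when the coordinates $B_n$ are resampled. The next lemma shows that smooth functions with this property are almost orthogonal when the sets $B_n$ overlap little. Norms and inner products are in $L^2(\nu)$, with the Frobenius norm for matrices.

**Lemma 1.** *Let $\nu=e^{-V}$ be a probability density, and put $H=\nabla^2V$. Let $B_1,\dots,B_m\subseteq[d]$, with every coordinate in at most $\theta m$ of these sets. Suppose that $\mathbb E_\nu[g_n\mid x_{B_n^c}]=0$ for each $n$, and that $V$ and the $g_n$ are smooth with polynomially bounded derivatives. If $(L/\kappa)I\preceq H\preceq LI$, then*
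$$\Big\|\frac1m\sum_ng_n\Big\|^2\le10\kappa\theta\cdot\frac1m\sum_n\Big(\|g_n\|^2+\frac1L\|\nabla g_n\|^2\Big).\tag{7}$$
*If instead $\|H\|_{\rm op}\le L$ and the conditional laws on each $B_n$ have Poincaré constant at most $\kappa/L$, with $\kappa\ge1$, then (7) holds with $\kappa^2$ in place of $\kappa$.*

*Proof.* Rescale so that $L=1$. We use the inequality of Brascamp & Lieb (1976): under a density $e^{-F}$ with $\nabla^2F\succ0$,
$$\operatorname{Var}f\le\mathbb E\big[\nabla f^\top(\nabla^2F)^{-1}\nabla f\big].$$
In particular, the conditional Poincaré constants are at most $\kappa$ under either hypothesis.

Let $\mathcal L=-\Delta+\nabla V\cdot\nabla$. For $f\in C_c^\infty$, put $\varphi=f+\mathcal Lf$. Such functions $\varphi$ are dense in $L^2(\nu)$, because $\mathcal L$ is nonnegative and essentially self-adjoint on $C_c^\infty$ (Bakry et al., 2014, Section 3.2). Bochner's formula gives
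$$\|\varphi\|^2=\|f\|^2+2\|\nabla f\|^2+\|\nabla^2f\|^2+\langle\nabla f,H\nabla f\rangle\ge\|\nabla f\|^2+\|\nabla^2f\|^2.\tag{8}$$

Fix $n$ and write $g=g_n$, $B=B_n$, $A=B^c$ and $\mathbb E_B=\mathbb E[\,\cdot\mid x_A]$. Define vector fields $v$ and $z$ by
$$v_A=\mathbb E_B\nabla_Af,\qquad v_B=0,\qquad z=\nabla f-v.$$
Differentiating $\int ge^{-V}\mathrm dx_B=0$ in $x_A$ gives $\mathbb E_B\nabla_Ag=\mathbb E_B[g\nabla_AV]$. Since $v$ depends only on $x_A$,
$$\langle g,\varphi\rangle=\langle g,f\rangle+\langle\nabla g,z\rangle+\langle g,v\cdot\nabla V\rangle.\tag{9}$$

The conditional Poincaré inequality gives
$$|\langle g,f\rangle|\le\sqrt\kappa\,\|g\|\|\nabla_Bf\|,\qquad \|z\|^2\le\|\nabla_Bf\|^2+\kappa\|\nabla_B\nabla f\|^2.$$
For the last term of (9), note that $\nabla_B(v\cdot\nabla V)=(Hv)_B$. Applying Brascamp–Lieb conditionally on $x_A$ yields
$$|\langle g,v\cdot\nabla V\rangle|\le\|g\|\,\|H_{BB}^{-1/2}(Hv)_B\|\le\|g\|\big(\sqrt\kappa\,\|(H\nabla f)_B\|+\|z\|\big).\tag{10}$$
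The second step uses $v=\nabla f-z$ and $\|H_{BB}^{-1/2}H_{B,\cdot}\|_{\rm op}\le1$, which follows from $H^2\preceq H$.

Now average over $n$. For any array $a$ independent of $n$, with rows indexed by $[d]$, the hypothesis on the sets gives $\frac1m\sum_n\|a_{B_n}\|^2\le\theta\|a\|^2$. By (8), each of
$$\sqrt\kappa\,\|\nabla_{B_n}f\|,\qquad\|z_n\|,\qquad\sqrt\kappa\,\|(H\nabla f)_{B_n}\|$$
has root mean square at most $\sqrt{\kappa\theta}\,\|\varphi\|$. Cauchy–Schwarz then gives
$$\Big|\Big\langle\frac1m\sum_ng_n,\varphi\Big\rangle\Big|\le\sqrt{\kappa\theta}\,\|\varphi\|\bigg[3\Big(\frac1m\sum_n\|g_n\|^2\Big)^{1/2}+\Big(\frac1m\sum_n\|\nabla g_n\|^2\Big)^{1/2}\bigg].$$
Density and $(3a+b)^2\le10(a^2+b^2)$ prove (7).

Under the second hypothesis, (8) still holds. In (10), use the conditional Poincaré inequality instead, which replaces $\|z\|$ by $\sqrt\kappa\|z\|$. ∎

**The size of one worker's error.** Put $\tau=1/L+u$, $\sigma=1/\mu+u$ and $\kappa(u)=\sigma/\tau$. We have
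$$H:=-\nabla^2\log\nu_u=I/u-\operatorname{Cov}(X_0\mid Z_u)/u^2.$$
Brascamp–Lieb and Cramér–Rao place this covariance between $(L+1/u)^{-1}I$ and $(\mu+1/u)^{-1}I$. Hence
$$\sigma^{-1}I\preceq H\preceq\tau^{-1}I.$$
Derivatives of all the scores are polynomials in posterior moments. They grow polynomially, since $\mathbb E[|x-X_0|^j\mid Z_u=x]\le\mathbb E|x-X_0|^j$; the likelihood is decreasing in $|x-X_0|$. This justifies the use of Lemma 1 and the integrations by parts below.

Let $e^n=s_{A_n}-s^n$, and define
$$\Phi(u)=\frac1N\sum_n\|e^n\|^2,\qquad\Psi(u)=\frac1N\sum_n\|\nabla e^n\|^2,\qquad D(u)=\frac1\tau-\frac1\sigma=-(\log\kappa)'(u).$$
Write $A=A_n$ and $B=B_n$. By (5) and conditional Brascamp–Lieb,
$$\mathbb E[e^n(e^n)^\top]\preceq\mathbb E[H_{AB}H_{BB}^{-1}H_{BA}].$$
The matrix inside the right expectation has rank at most $|B|$. It equals $H_{AA}$ minus a Schur complement, and that complement is at least $\sigma^{-1}I$. Its operator norm is therefore at most $D$. Consequently,
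$$\|e_i^n\|^2\le D,\qquad\Phi\le w^2d\,D.\tag{11}$$
Splitting $1/\Gamma_i=1/N+(1/\Gamma_i-1/N)$ in (6) gives
$$R\le\Phi+\sum_i(1-\Gamma_i/N)D\le2w^2d\,D.\tag{12}$$

**The smoothness of one worker's error.** The heat equation gives $\partial_us_i=\frac12\Delta s_i+s\cdot\nabla s_i$, and the analogous equation holds for $s^n$. Subtracting,
$$\partial_ue^n=\tfrac12\Delta e^n+(s\cdot\nabla)e^n-H^ne^n,\qquad H^n=-\nabla s^n.$$
Use $\partial_u\nu_u=\frac12\Delta\nu_u$ and the identity $\mathbb E[\Delta F+s\cdot\nabla F]=0$ with $F=|e^n|^2$. This gives
$$\frac{\mathrm d}{\mathrm du}\|e^n\|^2=-\|\nabla e^n\|^2-2\langle e^n,H^ne^n\rangle.\tag{13}$$
Marginals of log-concave densities are log-concave, so $H^n\succeq0$. Thus $\Psi\le-\Phi'$.

**Cancellation between workers.** Suppose that $\omega\le1/2$. For each $i$, apply Lemma 1 to the functions $e_i^n$ with $n\in N^{(i)}$. At most $N-\Gamma^*$ workers prune any coordinate, so $\theta\le2\omega$. Also $1/\Gamma_i\le2/N$. Summing over $i$ gives
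$$R\le40\,\omega\,\kappa(u)(\Phi+\tau\Psi)\le40\,\omega\big(\kappa(u)\Phi-\sigma\Phi'\big).\tag{14}$$

Fix $u_*\ge u_\delta$ and write $\kappa_*=\kappa(u_*)$. The function $\kappa(u)$ decreases to $1$, and $\sigma D=\kappa(u)-1$. By (11),
$$\int_{u_*}^\infty\kappa(u)\Phi\,\mathrm du\le w^2d(\kappa_*-1),$$
$$-\int_{u_*}^\infty\sigma\Phi'\,\mathrm du\le(\sigma\Phi)(u_*)+\int_{u_*}^\infty\Phi\,\mathrm du\le2w^2d(\kappa_*-1).$$
Using (12) below $u_*$ and (14) above it, we obtain
$$\mathcal E\le w^2d\Big[\log\frac{\kappa_\delta}{\kappa_*}+60\,\omega(\kappa_*-1)\Big].$$

Choose $\kappa_*=\min\{\kappa_\delta,1/\omega\}$, and let $G=\log(1+\omega(\kappa_\delta-1))$. The first term in the bracket is at most $G$. Since $\omega(\kappa_*-1)\le1$, the second is at most $60G/\log2$. Their sum is at most $88G$.

If $\omega>1/2$, then (12) alone gives $\mathcal E\le w^2d\log\kappa_\delta\le2w^2d\,G$. ∎

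## 6 CONCLUSION

Coordinate-aware aggregation of marginal scores has generation error linear in $d$ for arbitrary masks. Its worst-case order is $w^2d\log(1/\delta)$ for general data and $w^4d$ for well-conditioned data with balanced coverage. For log-concave data and rolling masks, the transition occurs when coverage reaches the condition number.

Our results concern fixed masks on data coordinates and a common data distribution. They do not cover the pruning of hidden weights. The dependence on $\kappa$ is tight for the averaging rule, but we do not claim that it is optimal among all procedures when $\kappa$ is large.

## A PROOF OF COROLLARY 1

In the coordinates $Z_u$, the Lipschitz constants are $1/\tau$, where now $\tau=(1+u)/L$. The conditional Poincaré constants are at most $\kappa\tau$. Thus
$$\|e^n\|^2\le\kappa\tau\|H_{B_nA_n}\|^2\le\kappa|B_n|/\tau,$$
and $\Phi\le\kappa w^2d/\tau$.

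Identity (13) gives $\Psi\le-\Phi'+2\Phi/\tau$. The second part of Lemma 1, applied as in (14), yields
$$R\le40\kappa^2\omega(3\Phi-\tau\Phi').$$
Finally,
$$\int_{u_\delta}^U\Phi\,\mathrm du\le2LT\kappa w^2d,\qquad-\int_{u_\delta}^U\tau\Phi'\,\mathrm du\le(1+2T)\kappa w^2d,$$
where the second bound follows by integration by parts. ∎

## B PROOF OF COROLLARY 2

We apply the martingale approach to discretization (Benton et al., 2024; Conforti et al., 2023) to each worker and coordinate. Let $\hat s$ be the learned aggregate and $\Lambda=\log(U/u_\delta)$.

Step (2) is the endpoint of a diffusion with constant drift $\alpha_k\hat s_{u_k}$. Evaluate each score at $Z$ at its own time. For $u\in[u_{k+1},u_k]$, the drift difference is
$$(s_u-\bar s_u)+(\bar s_u-\bar s_{u_k})-(\alpha_k-1)\bar s_{u_k}-\alpha_k(\hat s_{u_k}-\bar s_{u_k}).$$
We bound the four terms in the norm $(\frac12\int\mathbb E|\cdot|^2\mathrm du)^{1/2}$. The first has norm $\sqrt{\mathcal E}$.

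Since $0\le\alpha_k-1\le\eta/4$, Jensen's inequality bounds the fourth by $\frac54\epsilon_{\rm tr}$. Tweedie's formula gives $J_i^n(u)\le1/u$, so the third has squared norm at most $\eta^2d\Lambda/32$.

For the second term, use $s^n_{u_k}=\mathbb E[s_u^n\mid Z_{u_k,A_n}]$. It implies that $J=J_i^n$ is nonincreasing and that
$$\mathbb E(s^n_{u,i}-s^n_{u_k,i})^2=J(u)-J(u_k).$$
The integral of this quantity over all steps is at most
$$\eta\sum_ku_{k+1}\big(J(u_{k+1})-J(u_k)\big)\le\eta\Big(u_KJ(u_K)+\sum_kh_kJ(u_k)\Big)\le\eta(1+\Lambda).$$
By Jensen's inequality, the second term has squared norm at most $\eta d(1+\Lambda)/2$. Since $2^{-1/2}+32^{-1/2}<1$, the triangle inequality and Girsanov's theorem finish the proof. ∎

## C PROOF OF THEOREM 3

For parts (a) and (b), we construct a family $q^\xi$ whose members have identical worker marginals. A procedure outputs the same law $p$ on all of them. For a random index $\Xi$,
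$$\mathbb E\,\mathrm{KL}(q_\delta^\Xi\,\|\,p)\ge I(\Xi;Z_{u_\delta}).\tag{15}$$

### C.1 ARBITRARY DATA

We use a continuous version of coset coding (Ozarow & Wyner, 1984). Identify the circle $\mathbb T=\mathbb R/2\sqrt3\,\mathbb Z$ with $[-\sqrt3,\sqrt3)$. Let $M$ be the $(d-k)\times d$ integer matrix with entries $M_{li}=i^{l-1}$. Take $X_0$ uniform on $\mathbb T^d$, put $\Xi=MX_0\in\mathbb T^{d-k}$, and let $q^\xi$ be the law of $X_0$ given $\Xi=\xi$.

Any $d-k$ columns of $M$ form a nonsingular Vandermonde matrix, so they define a surjective homomorphism of $\mathbb T^{d-k}$. Hence $\Xi$ is uniform and independent of any $k$ coordinates of $X_0$. For almost every $\xi$, all $k$-coordinate marginals of $q^\xi$ are therefore uniform. Since $k\ge2$, these laws are centered with covariance $I_d$.

On the torus, $\Xi=MZ_u-MW_u$. Neither conditioning nor reduction modulo a lattice increases differential entropy. Thus
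$$I(\Xi;Z_u)\ge\mathsf h(\Xi)-\mathsf h(MW_u)=\frac{d-k}2\log\frac1u-\mathcal O_d(1).$$
Since $d-k=w^2d$, inequality (15) proves (a) for $u_\delta\le1$. For $u_\delta>1$, the claim is trivial after enlarging $C_d$. ∎

### C.2 WELL-CONDITIONED DATA

First consider one group of $N$ coordinates. Let $\phi$ be the equal mixture of $\mathcal N(-\frac12,1)$ and $\mathcal N(\frac12,1)$. Then
$$\tfrac34\le-(\log\phi)''\le1,\qquad\widehat\phi(t)=e^{-t^2/2}\cos(t/2).$$

Let $m$ be the largest power of two not exceeding $N$. Take a Hadamard matrix of order $m$ and append its first $N-m$ columns. The resulting matrix has operator norm at most $\sqrt{2m}$. Denote its rows by $a_1,\dots,a_m\in\{\pm1\}^N$. With $c_0=1/100$, define
$$g(x)=\frac{c_0}m\sum_{j=1}^m\cos(\pi a_j\cdot x),\qquad q^\pm=(1\pm g)\,\phi^{\otimes N}.$$

**The marginals agree.** Since $\widehat\phi(\pm\pi)=0$, integrating out any one coordinate removes $g$. Hence $q^\pm$ are probability densities whose proper marginals are those of $\phi^{\otimes N}$. As $N\ge3$, both are centered with covariance $\frac54I$.

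**The laws are well conditioned.** The operator norm bound gives
$$|g|\le c_0,\qquad|\nabla g|^2\le2\pi^2c_0^2,\qquad\|\nabla^2g\|_{\rm op}\le2\pi^2c_0.$$
Hence $\|\nabla^2\log(1\pm g)\|_{\rm op}\le\frac14$, and $\frac12I\preceq-\nabla^2\log q^\pm\preceq\frac54I$.

**The laws are separated.** Apart from the vectors $a_j-a_j$, each vector $a_j\pm a_l$ has at least $m/2$ entries equal to $\pm2$. Expanding $g^2$ and using $|\widehat\phi(2\pi)|=e^{-2\pi^2}$ gives
$$\mathbb E_{\phi^{\otimes N}}g^2\ge\frac{c_0^2}{m^2}\Big(\frac m2-m^2e^{-\pi^2m}\Big)\ge\frac{c_0^2}{4N}.$$
For a uniform sign $\Xi$,
$$I(\Xi;X_0)=\tfrac12\mathbb E_{\phi^{\otimes N}}\big[(1+g)\log(1+g)+(1-g)\log(1-g)\big]\ge\tfrac12\mathbb E_{\phi^{\otimes N}}g^2\ge\frac{c_0^2}{8N}.$$

Rescale the data to have identity covariance. By lower semicontinuity of mutual information, $I(\Xi;Z_{u_\delta})\ge c_0^2/(16N)$ for sufficiently small $\delta$. Now take $d/N$ independent groups with independent signs. Mutual information adds, so (15) gives the lower bound $c_0^2d/(16N^2)$. This proves (b). ∎

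### C.3 THE DEPENDENCE ON THE CONDITION NUMBER

For independent groups, both the data law and the sampler factorize. It therefore suffices to obtain an error of at least $c\log(1+\kappa/N)$ in one group.

Let $1\le r\le N/2$. Choose a real orthogonal projection $\Pi$ on $\mathbb R^N$ with rank $r$ and constant diagonal $r/N$. The projection onto a symmetric set of $r$ Fourier frequencies has these properties. Set
$$q_0=\mathcal N(0,\,I-\Pi+\Pi/\kappa).$$
With $\tau=1/\kappa+u$, the precision matrix of $Z_u$ is
$$H=\frac{I+y\Pi}{1+u},\qquad y=\frac{1-1/\kappa}\tau\in\Big[\frac1{2\tau},\,\kappa\Big].$$

Worker $n$'s marginal precision, padded with zeros, is $H-H_{\cdot n}H_{n\cdot}/H_{nn}$. Since $H$ has constant diagonal,
$$\bar s(x)=-\frac{NH-H^2/H_{11}}{N-1}\,x.$$
On the range of $\Pi$, this equals $-(1-\zeta)x/\tau$, where
$$\zeta=\frac{y(N-r)}{(N-1)(N+yr)}\in[0,1].$$

Let $\rho$ be the sampler's variance in such a direction, divided by the correct variance $\tau$. Differentiating with respect to the increasing time $-\log\tau$ gives
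$$\rho'=-(\rho-1)+2\zeta\rho.\tag{16}$$
Initially $\rho=(1+U)/(1/\kappa+U)\ge1$, so $\rho\ge1$ throughout. Projecting the output onto the range of $\Pi$ gives
$$\mathrm{KL}\ge\frac r2\Big(\log\rho_\delta+\frac1{\rho_\delta}-1\Big),\tag{17}$$
where $\rho_\delta$ is the final value of $\rho$. The final value of $\tau$ satisfies $\tau_\delta\le2/\kappa$.

**Case $\kappa\le96N$.** Take $r=\max\{1,\lfloor N/\kappa\rfloor\}$. For $\tau\in[\tau_\delta,2\tau_\delta]$, we have $y\ge\kappa/8$ and $yr\le96N$. Hence $\zeta\ge\kappa/(1552N)$ on this interval. Integrating (16) gives $\rho_\delta-1\ge\kappa/(1552N)$. The right side of (17) is then at least a constant times $r(\kappa/N)^2$. Since $r\ge N/(2\kappa)$, it is at least a constant times $\kappa/N$.

**Case $\kappa>96N$.** Take $r=1$, so that $\zeta=y/(N+y)$. For $\tau\le1/(6N)$, we have $\zeta\ge3/4$, and (16) gives $(\log\rho)'\ge1/2$. Thus
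$$\log\rho_\delta\ge\frac12\log\frac\kappa{12N}>1.$$
Since $x+e^{-x}-1\ge x/e$ for $x\ge1$, the right side of (17) is at least a constant times $\log(1+\kappa/N)$.

Summing over the $d/N=w^2d$ groups proves (c). ∎
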